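\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\Sh}{\boldsymbol\Sigma_{\mathbf h}}
\newcommand{\re}{r_{\mathrm e}}
\newcommand{\ii}{\mathrm i}
\newcommand{\mb}{\mathbf}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Covariance estimation without dithering: low-rank Toeplitz structure and the price of the scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The signs of a Gaussian vector do not in general reveal its scale. They do if the covariance matrix is a low-rank Toeplitz matrix plus white noise of known level, as in antenna array models. We ask how many samples this takes. We consider real Gaussian vectors in dimension $p$ whose signal part has rank at most $r\le p/2$, effective rank at least $\re\le\max\{1,r/9\}$, and signal-to-noise ratio at most $S\ge16$. Up to powers of $\log(p)$, constant relative accuracy in operator norm requires $\sqrt S/\re$ sign samples and, if $r\gtrsim\log(p)$, also $(r/p)^4S^2$ sign samples. We match the first bound when $p\gtrsim r\sqrt S\log(p)$ and the second when $\re$ is proportional to $p$. For parameters that are powers of $p$, the sample complexity thus turns from polylogarithmic to polynomial at $S\approx\min\{\re,p/r\}^2$. Its exact order between the two matched regimes remains open.
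\end{abstract}

\section{Introduction}

Let $\mb X^1,\dots,\mb X^n$ be i.i.d.\ copies of $\mb X\sim\mathcal N(\mb 0,\Sig)$ in $\R^p$, and suppose that only the vectors
\begin{align}\label{eq:signs}
\mb Y^i=\sign(\mb X^i)\in\{-1,1\}^p,\qquad i=1,\dots,n,
\end{align}
are recorded. Maly, Yang, Dirksen, Rauhut, and Caire \cite[Section 4]{chapter}, following \cite{DMR}, describe two ways to work with one-bit data. From \eqref{eq:signs} they estimate the correlation matrix of $\mb X$. To estimate $\Sig$ itself, they add an artificial dither before taking signs.

The application that motivates \cite{chapter} suggests that the first result can be upgraded to the second. In Massive MIMO, $\Sig$ is the sum of a structured channel covariance and white receiver noise of known level. If the channel covariance is singular, the smallest eigenvalue of the correlation matrix equals the noise level divided by the total variance. Plain signs then identify all of $\Sig$, and the receiver noise plays the role of the dither.

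We examine how far this upgrade goes for real Toeplitz channel covariances of rank at most $r\le p/2$, effective rank at least $\re\le\max\{1,r/9\}$, and signal-to-noise ratio at most $S\ge 16$. Our main result is that, for $r\gtrsim\log(p)$, every estimator based on \eqref{eq:signs} needs
\begin{align}\label{eq:intro}
n\gtrsim\frac{\sqrt S}{\re\sqrt{\log(p)}}+\Big(\frac rp\Big)^4\frac{S^2}{\log^7(p)}
\end{align}
samples to guarantee $\|\hat\Sig-\Sig\|\le\frac12\|\Sig\|$ with probability $\frac34$. The second term may be unexpected. The scale is a single number, encoded in an eigenvalue of multiplicity at least $p/2$, so averaging might be hoped to save a factor $p$ in sample size. If $r$ is proportional to $p$, it saves at most logarithms.

We also construct two estimators. They show that \eqref{eq:intro} is sharp up to powers of $\log(p)$ if $\re$ is proportional to $p$, and if $p\gtrsim r\sqrt S\log(p)$.

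\subsection{Outline and Notation}

Section \ref{sec:model} introduces the model and relates it to earlier work. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:upper} analyzes the two estimators and compares the resulting bounds.

We write $[n]=\{1,\dots,n\}$. The letters $c,C$ stand for positive absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. Scalar functions are applied entry by entry, with $\sign(0)=1$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and the Hadamard and Kronecker products are $\odot$ and $\otimes$. The \emph{effective rank} of a non-zero positive semi-definite matrix is $\mb r(\mb Z)=\tr(\mb Z)/\|\mb Z\|$. For a complex measure $Q$ on a finite set, $\|Q\|_1=\sum_y|Q(y)|$. The derivative in direction $\mb v$ is $\partial_{\mb v}$.

\section{Motivation --- Receiver noise as a dither}\label{sec:model}

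We use the real-valued analogue of the array model in \cite[Section 2]{chapter}, with the known noise level normalized to one. The signal at $p$ antennas is
\begin{align*}
\mb X=\mb h+\mb z,\qquad \mb h\sim\mathcal N(\mb 0,\Sh),\quad\mb z\sim\mathcal N(\mb 0,\mb I),
\end{align*}
where $\mb h$ and $\mb z$ are independent. The Toeplitz structure of $\Sh$ reflects a uniform linear array, and its low rank reflects sparse scattering. The common diagonal entry $\rho$ of $\Sh$ is the \emph{signal-to-noise ratio (SNR)}. Throughout, $p$ and $r$ are integers and
\begin{align}\label{eq:range}
1\le r\le p/2,\qquad 1\le\re\le\max\{1,r/9\},\qquad S\ge16 .
\end{align}
We consider the class
\begin{align*}
\mathcal U(r,\re,S):=\big\{\Sh+\mb I\colon\Sh\succcurlyeq\mb 0\text{ Toeplitz},\ \rank(\Sh)\le r,\ \mb r(\Sh)\ge\re,\ 0<\rho\le S\big\}.
\end{align*}
For $\re=1$ the condition on the effective rank is void. Larger values exclude channels whose power sits in very few directions.

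\begin{definition}
The \emph{sample complexity} $n^*=n^*(p,r,\re,S)$ is the least $n\ge1$ for which some estimator $\hat\Sig=\hat\Sig(\mb Y^1,\dots,\mb Y^n)$ satisfies
\begin{align*}
\Pr\big[\|\hat\Sig-\Sig\|\le\tfrac12\|\Sig\|\big]\ge\tfrac34\qquad\text{for all }\Sig\in\mathcal U(r,\re,S).
\end{align*}
\end{definition}

Let $\mb R$ be the correlation matrix of $\mb X$. The arcsine law \cite{VVM} states that $\E[\mb Y\mb Y^\top]=\frac2\pi\arcsin(\mb R)$ for $\mb Y=\sign(\mb X)$. Moreover,
\begin{align}\label{eq:identify}
\Sig=\frac1\lambda\,\mb R,\qquad\text{where }\lambda:=\frac1{1+\rho},
\end{align}
and the $p-r$ smallest eigenvalues of $\mb R$ equal $\lambda$. Hence the law of $\mb Y$ determines $\Sig$.

\paragraph{Estimation when the scale is visible.}
Without quantization, a Toeplitz covariance matrix can be estimated to constant relative accuracy from a number of samples that is polylogarithmic in $p$ \cite{KR,ELMM}. The quantized estimators in \cite{DMR,DM,XY} obtain the scale from a dither, and the one in \cite{CC} obtains it from a known non-zero threshold. If $\rho$ is known up to a constant factor, the sample size required by \cite[Theorem 4.3]{chapter} does not depend on $\rho$. The minimax lower bounds in \cite{DMR,CC} already hold for unquantized samples, and those in \cite{RYA} concern general communication budgets. They do not capture the cost of a missing dither.

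\paragraph{Quantization at high SNR.}
The closest work we know concerns probit regression with a known Gaussian design. Kuchelmeister and van de Geer \cite{KvdG} estimate the SNR of an $r$-dimensional model from $p$ signs once $p\gtrsim r\sqrt\rho\log(p)$. The same condition will appear in Theorem \ref{thm:flips}, where the design is unknown and may be highly degenerate. In communications, Marti, Stutz-Tirri, and Studer \cite{MSS} bound the mutual information that survives quantization in the presence of a strong jammer. Our main construction also hides a weak signal behind a strong one. We are not aware of earlier minimax bounds for recovering $\Sig\in\mathcal U(r,\re,S)$ from \eqref{eq:signs}.

\section{Lower bounds for estimation from signs}\label{sec:lower}

Both terms in \eqref{eq:intro} rest on the following reduction. Suppose that two priors on $\Sig$ each give $\mathcal U(r,\re,S)$ probability at least $0.95$. Suppose also that, for some $A>0$, we have $\|\Sig\|\ge4A$ under the first prior and $\|\Sig\|\le A$ under the second. Let $\mathbb P_0,\mathbb P_1$ be the resulting laws of $(\mb Y^1,\dots,\mb Y^n)$ for $n=n^*$. Checking whether $\|\hat\Sig\|\ge2A$ identifies each prior with probability at least $0.95\cdot\frac34>0.7$. Therefore
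\begin{align}\label{eq:test}
\|\mathbb P_0-\mathbb P_1\|_1\ge0.8 .
\end{align}
All matrices used below have $S/16\le\rho\le S$. The lower bounds thus persist when the SNR is known well enough to tune a dither.

\subsection{Channels of small effective rank}

The first obstruction is elementary: the noise may never change a sign.

\begin{proposition}\label{prop:periodic}
Under \eqref{eq:range}, we have $n^*\gtrsim\sqrt S/\big(\re\sqrt{\log(p)}\big)$.
\end{proposition}

\begin{proof}
Let $q=1$ if $\re=1$, and $q=\lceil2\re\rceil$ otherwise. Put $h_t=\sqrt\rho\,g_{t\bmod q}$ with independent standard Gaussians $g_0,\dots,g_{q-1}$. Then $\Sh$ is Toeplitz, has rank $q\le r$, and has effective rank $p/\lceil p/q\rceil\ge\re$. The norms $\|\Sig\|=1+\rho\lceil p/q\rceil$ for $\rho=S$ and $\rho=S/16$ differ by a factor of more than $4$.

Use the same $\mb g$ and $\mb z$ for both values of $\rho$. The two sign vectors agree unless $\min_j|g_j|\le4\|\mb z\|_\infty/\sqrt S$, which has probability at most $Cq\sqrt{\log(p)/S}$. Thus $\|\mathbb P_0-\mathbb P_1\|_1\lesssim nq\sqrt{\log(p)/S}$, and \eqref{eq:test} gives the claim.
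\end{proof}

\subsection{Channels of large rank}

The second obstruction is that the noise can be confused with a weak part of the channel.

\begin{theorem}\label{thm:main}
There exist absolute constants $c,C>0$ such that the following holds. If \eqref{eq:range} is satisfied and $r\ge C\log(p)$, then
\begin{align*}
n^*\ge c\,\Big(\frac rp\Big)^4\frac{S^2}{\log^7(p)} .
\end{align*}
\end{theorem}

Let us outline the construction. A strong, fixed component of rank at most $r/2$ splits the array into independent blocks. Although its covariance is singular, it makes the law of the signs depend smoothly on any added signal. We add white noise at one of two levels, together with a few weak spectral lines. The line powers are random, and the total weak power at each frequency has the same first $O(\log(p))$ moments under both hypotheses. We then pass from one hypothesis to the other, one frequency at a time.

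Priors with matching moments are a classical device \cite{LNS}. They were used in \cite{CDRV} for the related problem of estimating the smallest mean in a Gaussian sequence model. The additional work here is to carry the argument through the sign map, which couples all frequencies. We need three lemmas, of which the first treats a single block.

\begin{lemma}\label{lem:smooth}
Let $\mb T\in\R^{m\times m}$ be positive semi-definite, possibly singular, with $T_{i,i}=1$ and $|T_{i,j}|\le\frac1{16}$ for $i\ne j$. Let $\mb G\sim\mathcal N(\mb 0,\mb T)$ and $P_{\mb w}(\mb y):=\Pr[\sign(\mb G+\mb w)=\mb y]$. Then $\mb w\mapsto P_{\mb w}(\mb y)$ is of class $C^7$ and, for all $\mb v,\mb w\in\R^m$,
\begin{align}
\sum_{\mb y}|\partial_{\mb v}^dP_{\mb w}(\mb y)|&\lesssim(m\|\mb v\|_\infty)^d,&&1\le d\le7,\label{eq:L1}\\
\sum_{\mb y}\frac{|\partial_{\mb v}^dP_{\mb w}(\mb y)|^2}{P_{\mb w}(\mb y)}&\lesssim(m\|\mb v\|_\infty)^{2d},&&1\le d\le3.\label{eq:L2}
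\end{align}
In \eqref{eq:L2} the numerator vanishes whenever the denominator does, and such terms are omitted.
\end{lemma}

\begin{proof}
By homogeneity we may take $\|\mb v\|_\infty=1/m$. By Gershgorin's theorem, every principal submatrix $\mb T_I$ with $|I|\le8$ has its spectrum in $[\frac12,\frac32]$. Let $\varphi_I$ be the density of $\mb G_I$, with $\varphi_\emptyset=1$. For $|I|\le7$ and $F\colon\{-1,1\}^{I^c}\to\R$, define
\begin{align*}
\Psi_{I,F}(\mb w):=\varphi_I(\mb w_I)\,\E\big[F(\sign(\mb G+\mb w)_{I^c})\,\big|\,\mb G_I=-\mb w_I\big]
=\varphi_I(\mb w_I)\,\E\big[F(\sign(\mb G^I+\mb u))\big].
\end{align*}
Here $\mb u=\mb w_{I^c}-\mb T_{I^c,I}\mb T_I^{-1}\mb w_I$ and $\mb G^I=\mb G_{I^c}-\mb T_{I^c,I}\mb T_I^{-1}\mb G_I$. Every entry of $\mb G^I$ has variance at least $\frac12$ and hence no atoms, so $\Psi_{I,F}$ is continuous.

Let $|I|\le6$, $i\notin I$, and $\nabla_iF:=F|_{y_i=1}-F|_{y_i=-1}$. Raising $u_i$ by $\eta>0$ changes $F(\sign(\mb G^I+\mb u))$ only on the event $-u_i-\eta\le G^I_i<-u_i$, and there by $\nabla_iF$. Conditioning on $G^I_i$ and letting $\eta\to0$ shows that
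\begin{align*}
\varphi_I(\mb w_I)\,\frac{\partial}{\partial u_i}\E\big[F(\sign(\mb G^I+\mb u))\big]=\Psi_{I\cup\{i\},\nabla_iF}(\mb w),
\end{align*}
which is continuous. The chain rule gives
\begin{align}\label{eq:recursion}
\partial_{\mb v}\Psi_{I,F}=-\langle\mb v_I,\mb T_I^{-1}\mb w_I\rangle\,\Psi_{I,F}+\sum_{i\notin I}\big(v_i-\mb T_{i,I}\mb T_I^{-1}\mb v_I\big)\Psi_{I\cup\{i\},\nabla_iF}.
\end{align}
In particular, $\Psi_{I,F}$ is of class $C^{7-|I|}$. Each of the at most $m$ coefficients in the sum in \eqref{eq:recursion} is $O(1/m)$. By induction on $d\le7$,
\begin{align*}
\partial_{\mb v}^d\Psi_{\emptyset,F}(\mb w)=\sum_{|I|\le d}q_{I,d}(\mb w_I)\,\Psi_{I,\nabla_IF}(\mb w),\qquad\nabla_I:=\prod_{i\in I}\nabla_i,
\end{align*}
where the $q_{I,d}$ are polynomials of degree at most $d$ and the absolute values of all their coefficients, summed over $I$, are bounded by an absolute constant. Since $|\Psi_{I,\nabla_IF}(\mb w)|\lesssim\|F\|_\infty\exp(-\|\mb w_I\|_2^2/3)$, we get $|\partial_{\mb v}^d\Psi_{\emptyset,F}|\lesssim\|F\|_\infty$. As $\Psi_{\emptyset,F}(\mb w)=\sum_{\mb y}F(\mb y)P_{\mb w}(\mb y)$, this proves \eqref{eq:L1}.

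For \eqref{eq:L2}, put $f_{\mb y}(t)=P_{\mb w+t\mb v}(\mb y)$ and $M_{\mb y}=\max_{|t|\le1}|f_{\mb y}^{(6)}(t)|$. By \eqref{eq:L1},
\begin{align}\label{eq:My}
\sum_{\mb y}M_{\mb y}\le\sum_{\mb y}|f_{\mb y}^{(6)}(0)|+\int_{-1}^1\sum_{\mb y}|f_{\mb y}^{(7)}(t)|\,\mathrm dt\lesssim1 .
\end{align}
Fix $\mb y$ and drop it from the notation. The set of pairs $(\mb g,t)$ with $\sign(\mb T^{1/2}\mb g+\mb w+t\mb v)=\mb y$ is convex. Marginals of log-concave functions are log-concave \cite{Prekopa}, so $f$ is log-concave. Consequently, $0\le f\le f(0)$ on at least one of the two half-lines starting at $0$.

For $0<\eta\le1$, the Taylor polynomial of $f$ of degree five is therefore bounded in modulus by $f(0)+M\eta^6$ on $[0,\eta]$ or on $[-\eta,0]$. Equivalence of norms on polynomials of degree five yields
\begin{align*}
\eta^d|f^{(d)}(0)|\lesssim f(0)+M\eta^6,\qquad 1\le d\le3 .
\end{align*}
If $f(0)=0$, letting $\eta\to0$ gives $f^{(d)}(0)=0$. Otherwise we choose $\eta^6=f(0)/(f(0)+M)$ and obtain $|f^{(d)}(0)|^2\lesssim f(0)^2\eta^{-6}=f(0)(f(0)+M)$. Dividing by $f(0)$, summing over $\mb y$, and using \eqref{eq:My} proves \eqref{eq:L2}.
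\end{proof}

Lemma \ref{lem:smooth} provides only finitely many derivatives, whereas we want to match a growing number of moments. The next lemma closes this gap. A single spectral line is spread so thinly over the blocks that each block may be replaced by its cubic Taylor polynomial. The product of these polynomials can then be bounded on a complex disc.

\begin{lemma}\label{lem:line}
Let $\mb T$ be as in Lemma \ref{lem:smooth}, and let $\mb H\sim\mathcal N(\mb 0,\mb T\otimes\mb I_k)$ and $\mb g\sim\mathcal N(\mb 0,\mb I_2)$ be independent. Fix $\mb w\in\R^{mk}$ and a matrix $\mb U\in\R^{mk\times2}$ whose rows have Euclidean norm at most $\sqrt{2/(mk)}$. For $\mu\ge0$, let $Q_\mu$ be the law of $\sign(\mb H+\mb w+\sqrt\mu\,\mb U\mb g)$. Then there are complex measures $\tilde Q_\mu$, depending polynomially on $\mu\in\mathbb C$, such that for $m|\mu|\le c$
\begin{align}
\|\tilde Q_\mu\|_1^2&\le1+Cm^2|\mu|^2,\label{eq:disc}\\
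\|Q_\mu-\tilde Q_\mu\|_1&\le Cm^2\mu^2/k\qquad\text{if }\mu\ge0.\label{eq:surrogate}
\end{align}
\end{lemma}

\begin{proof}
The vector $\mb H$ consists of $k$ independent blocks with covariance $\mb T$. For $\mb x\in\R^2$, the law of $\sign(\mb H+\mb w+\mb U\mb x)$ is thus a product $\bigotimes_{j=1}^kP_j(\mb x)$. Put $a=\sqrt{2m/k}$, so that $m\|\mb U\mb x\|_\infty\le a\|\mb x\|_2$. By Lemma \ref{lem:smooth}, the cubic Taylor polynomial of $P_j$ at $\mb 0$ has the form
\begin{align*}
\tilde P_j(\mb x)=(1+\ell_j(\mb x))\,P_j(\mb 0),\qquad\ell_j=\ell_{j,1}+\ell_{j,2}+\ell_{j,3},
\end{align*}
where $\ell_{j,d}$ is a homogeneous polynomial of degree $d$ whose values are mean-zero elements of $L^2(P_j(\mb 0))$. Moreover,
\begin{align}\label{eq:taylor}
\|\ell_{j,d}(\mb x)\|_{L^2}\lesssim(a\|\mb x\|_2)^d,\qquad\|P_j(\mb x)-\tilde P_j(\mb x)\|_1\lesssim(a\|\mb x\|_2)^4 .
\end{align}
The expression $\E_{\mb g}\bigotimes_j\tilde P_j(\zeta\mb g)$ is an even polynomial in $\zeta\in\mathbb C$. We define $\tilde Q_\mu$ as its value at $\zeta^2=\mu$.

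Let $\mu\ge0$ and $u=a^2\mu\|\mb g\|_2^2$, so that $ku=2m\mu\|\mb g\|_2^2$. By \eqref{eq:taylor} and the inequality $1+Cu^2\le e^{C'u}$,
\begin{align*}
\|Q_\mu-\tilde Q_\mu\|_1\le\E\big[(1+Cu^2)^k-1\big]\lesssim\E\big[ku^2e^{C'ku}\big]\lesssim m^2\mu^2/k,
\end{align*}
provided that $m\mu\le c$. This is \eqref{eq:surrogate}.

Now let $\mu=\zeta^2$ be complex and let $\mb g'$ be an independent copy of $\mb g$. Put $\chi_j=\langle\ell_j(\zeta\mb g),\ell_j(\zeta\mb g')\rangle$, with the Hermitian inner product of $L^2(P_j(\mb 0))$. Since the $\ell_j$ have mean zero,
\begin{align*}
\|\tilde Q_\mu\|_1^2\le\Big\|\frac{\mathrm d\tilde Q_\mu}{\mathrm dQ_0}\Big\|_{L^2(Q_0)}^2=\E\prod_{j=1}^k(1+\chi_j).
\end{align*}
The terms of odd degree vanish on averaging over $\mb g$, and hence
\begin{align*}
\sum_j\E\chi_j=|\mu|^2\sum_j\|\E\,\ell_{j,2}(\mb g)\|_{L^2}^2\lesssim ka^4|\mu|^2\lesssim m^2|\mu|^2 .
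\end{align*}
With $u=a^2|\mu|(\|\mb g\|_2^2+\|\mb g'\|_2^2)$, estimate \eqref{eq:taylor} gives $|\chi_j|\lesssim u(1+u)^2$. Therefore
\begin{align*}
\Big|\prod_j(1+\chi_j)-1-\sum_j\chi_j\Big|\le\Big(\sum_j|\chi_j|\Big)^2\prod_j(1+|\chi_j|)\lesssim(ku)^2e^{Cku}.
\end{align*}
For $m|\mu|\le c$, the right-hand side has expectation $O(m^2|\mu|^2)$. This proves \eqref{eq:disc}.
\end{proof}

The last lemma supplies the priors, by the usual duality between moment matching and polynomial approximation.

\begin{lemma}\label{lem:moments}
Let $D\ge1$ be an integer, $\delta\in(0,1)$, and $K=1+28D^2/\delta$. There exist probability measures $\nu_0$ on $[1,K]$ and $\nu_1$ on $[8,K]$ that have the same moments up to order $D$ and satisfy $\nu_0(\{1\})\ge1-\delta$ and $\nu_1(\{8\})\ge1-\delta$.
\end{lemma}

\begin{proof}
Let $f$ be a real polynomial of degree at most $D$ with $|f|\le1$ on $[8,K]$, and let $M=\max_{[1,K]}|f|$. Markov's inequality for polynomials gives $|f'|\le2D^2M/(K-1)=\delta M/14$ on $[1,K]$. Hence $M\le1+\delta M/2$, so that $M\le2$ and $|f(1)-f(8)|\le\delta$.

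By the Hahn--Banach and Riesz theorems, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $[8,K]$ of total variation at most $\delta$ such that $\int f\,\mathrm d\sigma=f(1)-f(8)$ whenever $\deg f\le D$. Taking $f=1$ shows that $\sigma_+$ and $\sigma_-$ have equal mass. We obtain $\nu_0$ by adding a unit mass at $1$ to $\sigma_-$, and $\nu_1$ by adding a unit mass at $8$ to $\sigma_+$, and normalizing both.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{The strong component.} Let $q=\lceil C_1\log(p)\rceil$ for a large absolute constant $C_1$. Put $k=\lfloor r/(4q)\rfloor$ and $m=\lceil p/k\rceil$. The assumption on $r$ ensures that $k\ge1$, and then
\begin{align*}
8q\le m\le\min\{p,16qp/r\},\qquad p\le mk\le2p .
\end{align*}
For a set $\Omega\subset\{1,\dots,\lceil m/2\rceil-1\}$ of size $q$, define $\mb T\in\R^{m\times m}$ by
\begin{align*}
T_{i,j}=\frac1q\sum_{\omega\in\Omega}\cos\Big(\frac{2\pi\omega(i-j)}m\Big).
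\end{align*}
This matrix has unit diagonal and equals $m/(2q)$ times an orthogonal projection of rank $2q$. If $\Omega$ is uniformly random and $i\neq j$, then $|\E T_{i,j}|\le(\lceil m/2\rceil-1)^{-1}\le\frac1{32}$. Hoeffding's inequality for sampling without replacement \cite{Hoeffding} bounds the probability of a deviation larger than $\frac1{32}$ by $2e^{-q/2048}$. By a union bound over fewer than $p$ lags, we can fix $\Omega$ such that $\mb T$ satisfies the assumptions of Lemma \ref{lem:smooth}. The matrix $\mb B:=\mb T\otimes\mb I_k$ is Toeplitz with unit diagonal, and
\begin{align*}
\rank(\mb B)=2qk\le r/2,\qquad\|\mb B\|\le8p/r .
\end{align*}

\emph{The priors.} Apply Lemma \ref{lem:moments} with $D=\lceil\log_2(40p)\rceil$ and $\delta=r/(80p)$. Put $\lambda_0=2/S$, $\lambda_1=8\lambda_0$, and
\begin{align*}
\tau:=mK\lambda_0\lesssim\Big(\frac pr\Big)^2\frac{\log^3(p)}S .
\end{align*}
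It suffices to derive a contradiction from
\begin{align}\label{eq:small}
n\tau^2\log(p)\le c_0,\qquad n=n^*,
\end{align}
for a small absolute constant $c_0$. Note that \eqref{eq:small} implies $K\lambda_0\le\tau\le1$.

For $0\le\omega\le mk/2$, let the columns of $\mb U_\omega\in\R^{mk\times2}$ be the normalized cosine and sine vectors of frequency $2\pi\omega/(mk)$. The sine column is zero if $\omega\in\{0,mk/2\}$. The matrices $\mb U_\omega\mb U_\omega^\top$ are Toeplitz projections that sum to $\mb I$, and each $\mb U_\omega$ satisfies the assumption of Lemma \ref{lem:line}. Under hypothesis $b\in\{0,1\}$, draw $\xi_\omega\sim\nu_b$ independently, put $\mu_\omega=\lambda_0\xi_\omega$, and set
\begin{align*}
\Sig=\frac1{\lambda_b}\Big[\mb B+\sum_\omega\mu_\omega\mb U_\omega\mb U_\omega^\top\Big]_p,\qquad
\Sh=\Sig-\mb I=\frac1{\lambda_b}\Big[\mb B+\sum_\omega(\mu_\omega-\lambda_b)\mb U_\omega\mb U_\omega^\top\Big]_p ,
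\end{align*}
where $[\,\cdot\,]_p$ is the leading $p\times p$ block.

Since $\lambda_b\le\mu_\omega\le1$, the matrix $\Sh$ is positive semi-definite and Toeplitz, with $S/16\le\rho\le S$ and $\mb r(\Sh)\ge p/(8p/r+1)\ge r/9$. The last sum in the display has expected rank at most $\delta mk\le r/40$. Its rank therefore exceeds $r/2$ with probability at most $0.05$, and each prior gives $\mathcal U(r,\re,S)$ probability at least $0.95$.

With $\beta=\|[\mb B]_p\|\ge1$, we have $\|\Sig\|\ge\beta/\lambda_0$ for $b=0$ and $\|\Sig\|\le2\beta/\lambda_1=\beta/(4\lambda_0)$ for $b=1$. Thus \eqref{eq:test} applies.

\emph{Exchanging one frequency.} Signs are unchanged by the factor $1/\lambda_b$. Hence $\mathbb P_b$ is the joint law of the first $p$ entries of
\begin{align}\label{eq:hybrid}
\sign\Big(\mb H^i+\sum_\omega\sqrt{\mu_\omega}\,\mb U_\omega\mb g_\omega^i\Big),\qquad i\in[n],
\end{align}
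where the $\mb H^i\sim\mathcal N(\mb 0,\mb B)$ and $\mb g^i_\omega\sim\mathcal N(\mb 0,\mb I_2)$ are independent. In \eqref{eq:hybrid}, only the laws of the $\xi_\omega$ depend on $b$. We change these laws from $\nu_0$ to $\nu_1$ one at a time.

Consider the step for frequency $\omega$, and condition on $\xi_{\omega'}$ and $\mb g^i_{\omega'}$ for all $\omega'\ne\omega$ and all $i$. Given also $\mu_\omega=\mu$, the vectors \eqref{eq:hybrid} have law $\Lambda(\mu)=\bigotimes_{i=1}^nQ^i_\mu$, where $Q^i_\mu$ is as in Lemma \ref{lem:line} with some shift $\mb w^i$. Let $\tilde\Lambda(\mu)=\bigotimes_{i=1}^n\tilde Q^i_\mu$. By \eqref{eq:disc} and \eqref{eq:small},
\begin{align*}
\|\tilde\Lambda(\mu)\|_1\le(1+4C\tau^2)^{n/2}\le2\qquad\text{for }|\mu|\le2K\lambda_0 .
\end{align*}
By Cauchy's estimate, the coefficient of $\mu^d$ in $\tilde\Lambda$ has norm at most $2(2K\lambda_0)^{-d}$. The $d$-th moments of $\mu_\omega$ under the two priors agree for $d\le D$ and differ by at most $(K\lambda_0)^d$ otherwise. It follows that
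\begin{align}\label{eq:cauchy}
\Big\|\int\tilde\Lambda(\lambda_0\xi)\,\mathrm d(\nu_0-\nu_1)(\xi)\Big\|_1\le\sum_{d>D}2\cdot2^{-d}=2^{1-D}.
\end{align}
For $0\le\mu\le K\lambda_0$, estimates \eqref{eq:surrogate} and \eqref{eq:small} give
\begin{align*}
\|\Lambda(\mu)-\tilde\Lambda(\mu)\|_1\le(1+Cm^2\mu^2/k)^n-1\lesssim nm^2\mu^2/k .
\end{align*}
Since $\int\xi^2\,\mathrm d\nu_b\le64+\delta K^2\le2\delta K^2$, we obtain
\begin{align}\label{eq:rest}
\int\|\Lambda(\lambda_0\xi)-\tilde\Lambda(\lambda_0\xi)\|_1\,\mathrm d\nu_b(\xi)\lesssim\delta n\tau^2/k,\qquad b\in\{0,1\}.
\end{align}
The bounds \eqref{eq:cauchy} and \eqref{eq:rest} are uniform in the shifts $\mb w^i$, so they survive averaging over the conditioning. There are at most $mk\le2p$ steps, and $m\delta\lesssim\log(p)$. Consequently,
\begin{align*}
\|\mathbb P_0-\mathbb P_1\|_1\le4p\,2^{-D}+Cm\delta n\tau^2\le0.1+Cc_0 .
\end{align*}
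For small $c_0$ this contradicts \eqref{eq:test}.
\end{proof}

\section{Estimation from undithered samples}\label{sec:upper}

We turn to upper bounds. In view of \eqref{eq:identify}, we use estimators of the form $\hat{\mb R}/\hat\lambda$, set to zero if $\hat\lambda\le0$. For $\varepsilon\in(0,1)$, the triangle inequality shows that
\begin{align}\label{eq:combine}
\|\hat{\mb R}-\mb R\|\le\tfrac\varepsilon4\|\mb R\|\quad\text{and}\quad|\hat\lambda-\lambda|\le\tfrac\varepsilon4\lambda
\qquad\text{imply}\qquad\|\hat{\mb R}/\hat\lambda-\Sig\|\le\varepsilon\|\Sig\| .
\end{align}
We keep the same $\hat{\mb R}$ throughout and consider two choices of $\hat\lambda$.

\subsection{Averaging small eigenvalues}

For $\mb y\in\{-1,1\}^p$ and $0\le j<p$, let $\gamma_j(\mb y)=\frac1{p-j}\sum_{t=1}^{p-j}y_ty_{t+j}$. Combining the sign estimator with diagonal averaging, both of which are discussed in \cite{chapter}, we define
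\begin{align*}
\hat R_{s,t}=\sin\Big(\frac\pi{2n}\sum_{i=1}^n\gamma_{|s-t|}(\mb Y^i)\Big).
\end{align*}
Let $\hat\lambda^{\mathrm{eig}}$ be the mean of the $p-r$ smallest eigenvalues of $\hat{\mb R}$. For unquantized data, this is the classical estimator of the noise level \cite{WK}.

\begin{theorem}\label{thm:eig}
Assume \eqref{eq:range}, and let $\Sig\in\mathcal U(r,\re,S)$ and $\varepsilon\in(0,1)$. If
\begin{align*}
n\ge\frac C{\varepsilon^2}\Big(\frac r\re\,S^2\log^2(p)+\log^7(p)\Big),
\end{align*}
then $\|\hat{\mb R}/\hat\lambda^{\mathrm{eig}}-\Sig\|\le\varepsilon\|\Sig\|$ with probability at least $\frac34$.
\end{theorem}

The proof uses an error bound for $\hat{\mb R}$ that allows $\mb R$ to be arbitrarily ill-conditioned. We have not optimized its logarithmic factors.

\begin{lemma}\label{lem:corr}
For every Toeplitz correlation matrix $\mb R$,
\begin{align*}
\E\|\hat{\mb R}-\mb R\|\lesssim\|\mb R\|\sqrt{\frac{\log^7(p)}n},\qquad\E\|\hat{\mb R}-\mb R\|_F^2\lesssim\frac{p\|\mb R\|\log^2(p)}n .
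\end{align*}
\end{lemma}

\begin{proof}
Let $\kappa=\|\mb R\|$. By \cite[Theorem 1]{CDP}, a vector $\mb G\sim\mathcal N(\mb 0,\mb R)$ satisfies $\E\prod_tf_t(G_t)\le\prod_t(\E f_t(G_t)^\kappa)^{1/\kappa}$ for all measurable $f_t\ge0$. Hence $\E e^{\langle\mb v,\mb Y\rangle}\le\prod_t\cosh(\kappa v_t)^{1/\kappa}\le e^{\kappa\|\mb v\|_2^2/2}$. Define
\begin{align*}
Y_I(x)=\sum_{t\in I}Y_te^{\ii tx},\qquad W=\max_I\frac{\|Y_I\|_\infty^2}{|I|},
\end{align*}
where $I$ ranges over the non-empty intervals in $[p]$. By Bernstein's inequality, the supremum norm of a trigonometric polynomial of degree at most $p$ is at most twice its maximum on $8p$ equispaced points. A union bound thus gives $(\E W^2)^{1/2}\lesssim\kappa\log(p)$.

Fix $\ell\in[p]$, and let $I$ and $J$ consist of the first and the last $\ell$ indices. For $j\ge p-\ell$, the $j$-th Fourier coefficient of $\overline{Y_I}\,Y_J$ is $(p-j)\gamma_j(\mb Y)$. This product has supremum norm at most $\ell W$ and mean square at most $\ell^2W$. By the $L^1$-bound for the Dirichlet kernel, its partial Fourier sums are $O(\ell W\log(p))$. Parseval's identity and summation by parts therefore give
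\begin{align*}
\sum_{\ell/2<p-j\le\ell}\gamma_j(\mb Y)^2\le4W,\qquad\sup_x\Big|\sum_{\ell/2<p-j\le\ell}\gamma_j(\mb Y)e^{\ii jx}\Big|\lesssim W\log(p).
\end{align*}
The lags $0\le j<p$ can be partitioned into $O(\log(p))$ such ranges.

Let $\boldsymbol\Delta$ be the symmetric Toeplitz matrix with entries $\Delta_j=\frac1n\sum_i\gamma_j(\mb Y^i)-\E\gamma_j(\mb Y)$, and note that $\Delta_0=0$. Independence gives the first of the following bounds. Symmetrization and a union bound over the grid give the second:
\begin{align}\label{eq:Delta}
\E\sum_j\Delta_j^2\lesssim\frac{\kappa\log^2(p)}n,\qquad
\E\|\boldsymbol\Delta\|\le2\,\E\sup_x\Big|\sum_j\Delta_je^{\ii jx}\Big|\lesssim\kappa\log^3(p)\sqrt{\frac{\log(p)}n}.
\end{align}
By the arcsine law, $\hat{\mb R}=\sin(\arcsin(\mb R)+\frac\pi2\boldsymbol\Delta)$. Hence $\|\hat{\mb R}-\mb R\|_F^2\lesssim p\sum_j\Delta_j^2$, which proves the Frobenius bound.

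As in \cite{DMR}, we expand $\hat{\mb R}-\mb R=\frac\pi2\cos(\arcsin(\mb R))\odot\boldsymbol\Delta+\mb E$, where $|E_{s,t}|\le2\Delta_{|s-t|}^2$ and thus $\|\mb E\|\le4\sum_j\Delta_j^2$. We have $\cos(\arcsin(x))=1-\sum_{d\ge1}b_dx^{2d}$ with $b_d\ge0$ and $\sum_db_d=1$. By Schur's theorem, Hadamard multiplication by a correlation matrix does not increase the operator norm. Therefore $\|\hat{\mb R}-\mb R\|\le\pi\|\boldsymbol\Delta\|+4\sum_j\Delta_j^2$, and \eqref{eq:Delta} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eig}]
The sum of the $r$ largest eigenvalues of a symmetric matrix $\mb Z$ is the maximum of $\tr(\mb P\mb Z)$ over orthogonal projections $\mb P$ of rank $r$. It is thus $\sqrt r$-Lipschitz in the Frobenius norm. Since $\tr(\hat{\mb R})=\tr(\mb R)=p$, we get
\begin{align*}
|\hat\lambda^{\mathrm{eig}}-\lambda|\le\frac{\sqrt r}{p-r}\|\hat{\mb R}-\mb R\|_F .
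\end{align*}
Furthermore, $\|\mb R\|\le(1+\rho p/\re)/(1+\rho)\le p/\re$ and $1/\lambda\le2S$. Lemma \ref{lem:corr} yields
\begin{align*}
\frac{\E|\hat\lambda^{\mathrm{eig}}-\lambda|}\lambda\lesssim S\sqrt{\frac{r\log^2(p)}{\re n}} .
\end{align*}
By Markov's inequality and Lemma \ref{lem:corr}, each condition in \eqref{eq:combine} fails with probability at most $\frac18$.
\end{proof}

\subsection{Counting sign flips}

If the array is large compared to the rank, one can do much better by looking beyond pairs of signs. Let $\mathcal S_r$ be the set of all vectors $\sign(\mb v)$, where $\mb v\in\R^p$ obeys some linear recurrence $v_t=\sum_{j=1}^ra_jv_{t-j}$ for $t>r$. With the Hamming distance $d_H$, define
\begin{align*}
L(\mb y)=\min_{\mb s\in\mathcal S_r}d_H(\mb y,\mb s),\qquad\hat\theta=\frac1{np}\sum_{i=1}^nL(\mb Y^i),\qquad\hat\lambda^{\mathrm{flip}}=\sin^2(\pi\hat\theta).
\end{align*}
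We do not claim that $L$ can be evaluated in polynomial time.

\begin{theorem}\label{thm:flips}
Assume \eqref{eq:range}, and let $\Sig\in\mathcal U(r,\re,S)$ and $\varepsilon\in(0,1)$. If
\begin{align*}
p\ge\frac C{\varepsilon^2}\,r\sqrt S\log(p)\qquad\text{and}\qquad n\ge\frac C{\varepsilon^2}\Big(\frac{\sqrt S}\re+\log^7(p)\Big),
\end{align*}
then $\|\hat{\mb R}/\hat\lambda^{\mathrm{flip}}-\Sig\|\le\varepsilon\|\Sig\|$ with probability at least $\frac34$.
\end{theorem}

\begin{proof}
The leading $(r+1)\times(r+1)$ block of $\Sh$ is singular. Hence, for some $j\le r$, the entry $h_{j+1}$ is almost surely a fixed linear combination of $h_1,\dots,h_j$. As $\Sh$ is Toeplitz, the same relation holds after every shift, so $\sign(\mb h)\in\mathcal S_r$ almost surely.

The entries of a recurrent sequence $\mb v$ are polynomials of degree at most $p$ in the $2r$ variables $v_1,\dots,v_r,a_1,\dots,a_r$. By Warren's theorem in the form of \cite{GJ}, any $p$ polynomials of degree at most $d$ in $\ell\le p$ variables realize at most $(8edp/\ell)^\ell$ patterns in $\{-,0,+\}^p$. Thus $\log|\mathcal S_r|\lesssim r\log(p)$.

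Let $N=d_H(\mb Y,\sign(\mb h))$ be the number of signs flipped by the noise. Given $\mb h$, the flip indicators $\xi_t$ are independent with means $q_t=\Phi(-|h_t|)\le\frac12$, where $\Phi$ is the standard normal distribution function. The correlation of $h_t$ and $X_t$ is $\sqrt{1-\lambda}$, so the arcsine law gives
\begin{align*}
\theta:=\E q_t=\tfrac1\pi\arcsin(\sqrt\lambda)\gtrsim S^{-1/2}.
\end{align*}

We first compare $L(\mb Y)$ with $N$. Clearly $L(\mb Y)\le N$. If $\mb s\in\mathcal S_r$ differs from $\sign(\mb h)$ exactly on the set $J$, then $N-d_H(\mb Y,\mb s)=\sum_{t\in J}(2\xi_t-1)$. For $0<a\le1$,
\begin{align*}
\E\big[e^{a(2\xi_t-1)}\,\big|\,\mb h\big]=2q_t\cosh(a)+(1-2q_t)e^{-a}\le e^{2a^2q_t}.
\end{align*}
Bounding the maximum over $\mb s$ by a sum of exponentials and applying Jensen's inequality conditionally on $\mb h$, we obtain $\E[N-L(\mb Y)]\le a^{-1}\log|\mathcal S_r|+2ap\theta$. The assumption on $p$ permits the choice $a^2=\log|\mathcal S_r|/(p\theta)$, which gives
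\begin{align}\label{eq:bias}
\E[N-L(\mb Y)]\le3\sqrt{p\theta\log|\mathcal S_r|}.
\end{align}

Next, $q_t$ is an even function of $h_t$, so its Hermite expansion has no linear term. Mehler's formula yields $\operatorname{Cov}(q_s,q_t)\le([\Sh]_{s,t}/\rho)^2\operatorname{Var}(q_t)\le([\Sh]_{s,t}/\rho)^2\,\theta$. Since $\|\Sh\|_F^2\le\|\Sh\|\tr(\Sh)\le\rho^2p^2/\re$, we get
\begin{align}\label{eq:var}
\operatorname{Var}(N)\le p\theta+\operatorname{Var}\Big(\sum_tq_t\Big)\le\frac{2\theta p^2}\re .
\end{align}
Together, \eqref{eq:bias} and \eqref{eq:var} imply
\begin{align*}
\frac{\E|\hat\theta-\theta|}\theta\lesssim\sqrt{\frac{r\sqrt S\log(p)}p}+\sqrt{\frac{\sqrt S}{\re n}} .
\end{align*}
Finally, $\sqrt\lambda=\sin(\pi\theta)\ge2\theta$, and so $|\sin(\pi\hat\theta)/\sqrt\lambda-1|\le\frac\pi2|\hat\theta/\theta-1|$. By Markov's inequality and Lemma \ref{lem:corr}, each condition in \eqref{eq:combine} fails with probability at most $\frac18$.
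\end{proof}

\paragraph{Comparing the bounds.}
Taking $\varepsilon=\frac12$ in Theorems \ref{thm:eig} and \ref{thm:flips} and comparing with Proposition \ref{prop:periodic} and Theorem \ref{thm:main} gives the following summary.

\begin{corollary}
Assume \eqref{eq:range}.
\begin{enumerate}
\item[(i)] If $p\ge Cr\sqrt S\log(p)$, then
\begin{align*}
1+\frac{\sqrt S}{\re\sqrt{\log(p)}}\lesssim n^*\lesssim\frac{\sqrt S}\re+\log^7(p).
\end{align*}
\item[(ii)] If $\re\ge\eta p$ for a fixed $\eta>0$ and $p$ is sufficiently large, then
\begin{align*}
\frac{\eta^4S^2}{\log^7(p)}\lesssim n^*\lesssim\frac{S^2\log^2(p)}\eta+\log^7(p).
\end{align*}
\item[(iii)] Let $\re$, $r$, and $S$ be of order $p^\alpha$, $p^\beta$, and $p^\gamma$, for fixed $0\le\alpha\le\beta\le1$ and $\beta,\gamma>0$, and let $p\to\infty$. If $\gamma<2\min\{\alpha,1-\beta\}$, then $n^*=O(\log^7(p))$. If $\gamma>2\min\{\alpha,1-\beta\}$, then $n^*$ grows at least like a positive power of $p$.
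\end{enumerate}
\end{corollary}

On this polynomial scale, undithered signs are as good as unquantized samples, up to logarithms, below the threshold $S\approx\min\{\re,p/r\}^2$, and they are polynomially worse above it. Since $\re\le r$, the threshold never exceeds $p$.

Neither exponent in the expression $(r/p)^4S^2$ of Theorem \ref{thm:main} can be improved on its own. Letting $S\to\infty$ in Theorem \ref{thm:eig} excludes a larger power of $S$. For $r=\lfloor\sqrt p\rfloor$, $\re=r/9$, and $S=cp/\log^2(p)$, part (i) gives $n^*\lesssim\log^7(p)$, which excludes a smaller power of $r/p$.

Our bounds do not determine $n^*$ in all cases. For $1\ll p/r\ll\sqrt S$, we have no estimator that attains the order $(r/p)^4S^2$. We also do not know whether the factor $r/\re$ in Theorem \ref{thm:eig} is necessary.

\begin{thebibliography}{99}\small

\bibitem{CDRV} A.~Carpentier, S.~Delattre, E.~Roquain, and N.~Verzelen, ``Estimating minimum effect with outlier selection,'' \emph{Ann. Statist.}, vol.~49, 2021.

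\bibitem{CDP} W.-K.~Chen, N.~Dafnis, and G.~Paouris, ``Improved H\"older and reverse H\"older inequalities for Gaussian random vectors,'' \emph{Adv. Math.}, vol.~280, 2015.

\bibitem{CC} Z.~Cheng and S.~Chen, ``Fixed-threshold one-bit Toeplitz covariance estimation under sparse-ruler sampling,'' arXiv:2606.11110, 2026.

\bibitem{DM} S.~Dirksen and J.~Maly, ``Tuning-free one-bit covariance estimation using data-driven dithering,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.

\bibitem{DMR} S.~Dirksen, J.~Maly, and H.~Rauhut, ``Covariance estimation under one-bit quantization,'' \emph{Ann. Statist.}, vol.~50, 2022.

\bibitem{ELMM} Y.~C.~Eldar, J.~Li, C.~Musco, and C.~Musco, ``Sample efficient Toeplitz covariance estimation,'' arXiv:1905.05643, 2019.

\bibitem{GJ} P.~W.~Goldberg and M.~R.~Jerrum, ``Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers,'' \emph{Mach. Learn.}, vol.~18, 1995.

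\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.

\bibitem{KR} M.~Kabanava and H.~Rauhut, ``Masked Toeplitz covariance estimation,'' arXiv:1709.09377, 2017.

\bibitem{KvdG} F.~Kuchelmeister and S.~van de Geer, ``Finite sample rates for logistic regression with small noise or few samples,'' \emph{Sankhya A}, 2024.

\bibitem{LNS} O.~Lepski, A.~Nemirovski, and V.~Spokoiny, ``On estimation of the $L_r$ norm of a regression function,'' \emph{Probab. Theory Related Fields}, vol.~113, 1999.

\bibitem{chapter} J.~Maly, T.~Yang, S.~Dirksen, H.~Rauhut, and G.~Caire, ``New challenges in covariance estimation: multiple structures and coarse quantization,'' arXiv:2106.06190, 2021.

\bibitem{MSS} G.~Marti, A.~Stutz-Tirri, and C.~Studer, ``Fundamental limits for jammer-resilient communication in finite-resolution MIMO,'' arXiv:2405.05100, 2024.

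\bibitem{Prekopa} A.~Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, 1973.

\bibitem{RYA} M.~R.~Rahmani, M.~H.~Yassaee, and M.~R.~Aref, ``Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality,'' arXiv:2507.16953, 2025.

\bibitem{VVM} J.~H.~Van Vleck and D.~Middleton, ``The spectrum of clipped noise,'' \emph{Proc. IEEE}, vol.~54, 1966.

\bibitem{WK} M.~Wax and T.~Kailath, ``Detection of signals by information theoretic criteria,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol.~33, 1985.

\bibitem{XY} H.~Xu and Z.~Yang, ``Bit efficient Toeplitz covariance estimation,'' arXiv:2412.12678, 2024.

\end{thebibliography}

\end{document}
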